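# Arbitrarily many steady states for adaptive traders choosing between two markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alorić and Sollich found up to five steady states for two groups of adaptive traders choosing between two double auction markets. We determine how far this number can grow when the markets are symmetrically biased, the intensity of choice exceeds the fragmentation threshold, and all buying preferences are close to 1/2. In an infinite population, $K\ge2$ groups have at most $2K+1$ steady states in the long-memory limit. For large enough intensity of choice this bound is attained for every $K$. The states can also be prescribed: the fraction of traders loyal to the first market can be made to take every value in any compact nowhere dense subset of an explicit interval. Finally we study the dynamics. For long enough memory, $K$ groups can have $K-1$ asymptotically stable states in which the markets coexist, each surviving in finite populations for a time exponential in the number of traders. The proofs use the exact learning rule, without a Fokker–Planck approximation.

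## I. Introduction

When two trading venues compete, the way traders end up divided between them can depend on history. The number of steady states measures this dependence. If there are only a few, the market rules and the traders' characteristics nearly determine the outcome. If there are many, a temporary disturbance can leave a permanent change in market shares.

Alorić and Sollich [1] studied this question in a model of reinforcement learning traders introduced in Refs. [2, 3]. A homogeneous population has a single steady state. For two groups with different buying preferences, they solved a Fokker–Planck approximation numerically and found one, three or five. Nicole and Sollich [4] related the two-group model to its Nash equilibria, and Nicole, Alorić and Sollich [5] extended it to three markets. To our knowledge, five remains the largest number of steady states reported for two markets, and no upper bound has been proved.

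Large multiplicities are known in other settings. Ellison *et al.* [6] found a plateau of equilibrium market shares for competing auctions, sustained by the market impact of individual traders. In random field models of discrete choice, the number of equilibria depends on the shape of the preference distribution [7]. For a Curie–Weiss model with $k=2,3,4$ values of the coupling disorder, Bovier *et al.* [8] found up to $2k+1$ critical points numerically. In general equilibrium theory, Mas-Colell [9] showed that the set of equilibrium prices can be prescribed. These results do not apply to the model of Ref. [1]. Its traders have no market impact, gain nothing from the size of a market as such, and follow a dynamics without detailed balance.

Here we keep the markets and the learning rule of Ref. [1] and vary only the distribution of buying preferences. We consider symmetrically biased markets, an intensity of choice above the fragmentation threshold, and preferences close to 1/2. How close they must be does not depend on the number of groups. In this regime the five states of Ref. [1] are the case $K=2$ of a bound $2K+1$ on long-memory states, which is sharp at large intensity of choice. We also construct a single population, arbitrarily close to a homogeneous one, whose number of stable steady states diverges with the memory length.

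Section II defines the model and Sec. III treats one trader at fixed market conditions. Section IV reduces the self-consistency problem to one dimension and gives the upper bound and the construction. Section V covers stability and lifetimes. The longer estimates are in the appendices.

## II. Model

***Learning.*** Each trader has an attraction difference $\Delta$. In each round the trader chooses market 1 with probability $\sigma_\beta(\Delta)=1/(1+e^{-\beta\Delta})$, and market 2 otherwise. The update is

$$\Delta(n+1)=(1-r)\Delta(n)+r\,\xi(n),\tag{1}$$

where $\xi$ is the score if market 1 was chosen and minus the score if market 2 was chosen. Here $\beta$ is the intensity of choice and $1/r>1$ is the memory length.

***Trading strategies.*** A trader with buying preference $p$ submits a bid $b\sim\mathcal N(\mu_b,1)$ with probability $p$, and an ask $a\sim\mathcal N(\mu_a,1)$ otherwise, where $\mu_b>\mu_a$. A trade at price $\pi$ scores $b-\pi$ for the buyer and $\pi-a$ for the seller. A trader who does not trade scores zero.

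***Market mechanism.*** Market $m$ sets the price $\pi_m=\langle a\rangle+\theta_m(\langle b\rangle-\langle a\rangle)$ from the average bid and ask it receives. Bids above and asks below this price are valid, and valid orders are paired at random until one side is exhausted. We take $\theta_1=1-\theta_2=\theta\in[0,1/2)$. The default values in Ref. [1] are $\theta=0.3$ and $\mu_b-\mu_a=1$.

***Large population limit.*** We label traders by $i\in[0,1]$ so that the preference $p(i)$ is nonincreasing. A population has $K$ *groups* if $p$ is a step function with $K$ steps. Its *spread* is $\sup|p-1/2|$, which we assume to be at most $\varepsilon$.

Let $\rho_i$ be the law of $\Delta$ for trader $i$, and let $\phi_i=\int\sigma_\beta\,d\rho_i$. The share of market 1 is $X=\int\phi_i\,di$. As order parameters we use the fractions of bids at the two markets,

$$c=(c_1,c_2)=\mathcal C[\phi]:=\left(\frac{\int p\,\phi}{X},\ \frac{\int p\,(1-\phi)}{1-X}\right).\tag{2}$$

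They lie in the box $B=[1/2-\varepsilon,1/2+\varepsilon]^2$. The demand-to-supply ratios are $D_m=c_m/(1-c_m)$. For two profiles $\phi,\phi'$ we have $c_1'-c_1=X^{-1}\int(p-c_1')(\phi'-\phi)$, and similarly for $c_2$. In the maximum norm this gives

$$|\mathcal C[\phi']-\mathcal C[\phi]|\le\frac{2\varepsilon}{\min(X,1-X)}\int|\phi'-\phi|.\tag{3}$$

Put $\ell_+=(1-\theta)(\mu_b-\mu_a)$ and $\ell_-=\theta(\mu_b-\mu_a)$. Let $F_\pm$ be the law $\mathcal N(\ell_\pm,1)$ conditioned to be positive, and let $e_\pm$ be its mean. Write $q=\Phi(\ell_-)<1$, where $\Phi$ is the standard normal distribution function.

For small $\varepsilon$, valid asks are in the minority at market 1 and valid bids are in the minority at market 2. The scores $S_1,S_2$ at the two markets therefore have the following laws on $(0,\infty)$:

$$S_1:\ q\Big[\frac{p}{D_1}F_++(1-p)F_-\Big],\qquad S_2:\ q\big[pF_-+(1-p)D_2F_+\big].\tag{4}$$

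The remaining mass is at zero. Equations (1), (2) and (4) define the dynamics of the infinite population, and a *steady state* is a fixed point of this dynamics.

The *loyalty* $s=\int\rho_i((0,\infty))\,di$ is the fraction of traders who prefer market 1. A *long-memory state* is a limit of the pairs $(s,c)$ of steady states along a sequence $r\to0$.

At the *symmetric point* $p=c_1=c_2=1/2$, both markets have mean score $u=q(e_++e_-)/2$. We assume throughout that

$$\beta>\beta_c:=2/u.$$

This is the fragmentation threshold of the homogeneous population with $p=1/2$. For the default markets $\beta_c\approx3.19$.

**Conventions.** All results assume that $\varepsilon$ is sufficiently small. The required smallness, the constants $C$ and the constants in $O(\cdot)$ depend only on $\beta$, $\theta$ and $\mu_b-\mu_a$.

## III. Single trader at fixed market conditions

In this section $(p,c)$ is fixed in a small neighbourhood of the symmetric point. Equation (1) is then a Markov chain, with kernel $P_{p,c}$.

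### A. Finite memory

**Lemma 1.** *The kernel $P_{p,c}$ is stochastically increasing in $\Delta$ and stochastically decreasing in $c_1$ and $c_2$. It has a unique stationary law $\nu_r(p,c)$. This law has no atoms, has second moment at most $C$, and is weakly continuous in $(p,c)$. The chain converges to it geometrically in the total variation norm weighted by $1+|\Delta|$.*

*Proof.* With $U$ uniform on $[0,1]$, write $\xi=S_1$ if $U<\sigma_\beta(\Delta)$ and $\xi=-S_2$ otherwise. Scores are nonnegative, so $\xi$ increases with $\Delta$. By Eq. (4), $S_1$ decreases stochastically with $c_1$, and $S_2$ increases with $c_2$. This proves monotonicity.

We use Harris' theorem in the following form [10]. Suppose $PV\le\alpha V+b$ for some $V\ge0$ and $\alpha<1$, and the transition laws from each sublevel set of $V$ have a common nonzero minorant. Then the stationary law is unique, and convergence is geometric in the norm weighted by $1+V$. Here $V=|\Delta|$ works, because $\xi$ has a density component that is locally bounded below.

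The inequality $\Delta(n+1)^2\le(1-r)\Delta(n)^2+r\xi^2$ bounds the second moment. Continuity follows from tightness, continuity of the kernel and uniqueness. Finally, an atom at $x$ can only come from an atom at $x/(1-r)$ through a zero score. The probability of a zero score is bounded away from one, so the largest atom has mass zero. ∎

We write $\phi_r(p,c)=\int\sigma_\beta\,d\nu_r$ and $y_r(p,c)=\nu_r((0,\infty))$. Both are continuous in $(p,c)$.

### B. Fragmentation for $r\to0$

Let $\eta=\xi-\Delta$, so that one step has size $r\eta$, and let $M(\Delta)=\mathbb E\eta$ be the drift. At the symmetric point, $M=u\tanh(\beta\Delta/2)-\Delta$. This has three simple zeros, $0$ and $\pm u\omega$, where $\omega\in(0,1)$ solves

$$\omega=\tanh(\beta u\omega/2).$$

For nearby $(p,c)$ there are still exactly three zeros. The outer ones, $\Delta^-<0<\Delta^+$, are smooth in $(p,c)$. We put $\phi^\pm(p,c)=\sigma_\beta(\Delta^\pm)$, which equals $(1\pm\omega)/2$ at the symmetric point.

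To decide between the two peaks, define

$$h(\Delta,\lambda)=\mathbb E\int_0^\eta e^{\lambda v}\,dv=\frac{\mathbb E e^{\lambda\eta}-1}{\lambda}.$$

This function is smooth, with $h(\Delta,0)=M(\Delta)$ and $\partial_\lambda h>0$. It tends to $\pm\infty$ as $\lambda\to\pm\infty$. It therefore has a unique zero $\lambda(\Delta)$, which is smooth in $(\Delta,p,c)$ and has the sign of $-M(\Delta)$. Set

$$f(\Delta)=\int_0^\Delta\lambda(x)\,dx,\qquad G(p,c)=f(\Delta^-)-f(\Delta^+).$$

The equation $h=0$ is the usual eikonal equation for a jump process [11, 12]. Truncating $h$ at first order in $\lambda$ gives the free energy of Ref. [1]. We keep the full equation.

**Lemma 2.** *Let $r_n\to0$ and $(p_n,c_n)\to(p,c)$. If a compact set contains no global minimiser of $f$, its mass under $\nu_{r_n}(p_n,c_n)$ is exponentially small in $1/r_n$. In particular, every weak limit is supported on $\{\Delta^-,\Delta^+\}$. It is concentrated at $\Delta^+$ if $G>0$ and at $\Delta^-$ if $G<0$.*

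The proof is in Appendix A. To locate the traders who are indifferent between the markets, define $\psi_\pm(\lambda)=\int_0^\infty e^{\lambda v}F_\pm((v,\infty))\,dv$. At the symmetric point, with $\lambda=\lambda(\Delta)$, put

$$\gamma_\pm=\int_{-u\omega}^{u\omega}W(\Delta)\,\psi_\pm(\lambda)\,d\Delta,\qquad W=\frac{e^{-\lambda\Delta}\sigma_\beta(\Delta)}{\partial_\lambda h}>0.$$

The likelihood ratio of $F_+$ to $F_-$ is strictly increasing, so $\psi_+>\psi_->0$. Hence

$$\gamma:=\frac{\gamma_-}{\gamma_+}\in(0,1),\qquad\kappa:=\frac1{1-\gamma}>1.$$

**Lemma 3.** *Near the symmetric point, $G(p,c)$ has the sign of $p-p^*(c)$, where $p^*$ is smooth and*

$$p^*(c)=\tfrac12+\kappa(c_1+c_2-1)+O\big(|c-(\tfrac12,\tfrac12)|^2\big).\tag{5}$$

*For all sufficiently large $\beta$, we have $\omega^2+\gamma^2>1$.*

*Proof.* Write $\mathbb Ee^{\lambda S_m}=1+\lambda R_m(\lambda)$. Then $R_m$ is given by Eq. (4) with $\psi_\pm$ in place of $F_\pm$. A variation of $(p,c)$ changes $h$ by

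$$\delta h=e^{-\lambda\Delta}\big[\sigma_\beta(\Delta)\,\delta R_1(\lambda)-\sigma_\beta(-\Delta)\,\delta R_2(-\lambda)\big].$$

Since $\lambda(\Delta^\pm)=0$, we have $\delta G=\int_{\Delta^-}^{\Delta^+}(\delta h/\partial_\lambda h)\,d\Delta$.

At the symmetric point, $\lambda(\Delta)$ is odd, $\partial_\lambda h(\Delta,\lambda(\Delta))$ is even, $G=0$ and $\delta D_m=4\,\delta c_m$. Replacing $\Delta$ by $-\Delta$ in the second term gives

$$\delta G=\int W\,(\delta R_1-\delta R_2)\,d\Delta=2q\big[(\gamma_+-\gamma_-)\,\delta p-\gamma_+(\delta c_1+\delta c_2)\big].$$

The implicit function theorem gives Eq. (5). The statement about large $\beta$ is proved in Appendix A. ∎

## IV. Multi-group population

### A. Self-consistency

By Lemma 3, the traders loyal to market 1 are those most inclined to buy. For $s\in[0,1]$, define the profile $\phi^{s,c}$ to be $\phi^+(p(i),c)$ for $i<s$ and $\phi^-(p(i),c)$ for $i\ge s$.

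By Eq. (3), the map $c\mapsto\mathcal C[\phi^{s,c}]$ is a contraction of $B$ with constant $O(\varepsilon)$. Its fixed point $c(s)$ is Lipschitz in $s$ with constant $O(\varepsilon)$. Put

$$\tau(s)=p^*(c(s)).$$

This is the preference of an indifferent trader when the loyalty is $s$. Self-consistency requires it to match the marginal trader:

$$p(s+)\le\tau(s)\le p(s-),\tag{6}$$

with the conventions $p(0-)=+\infty$ and $p(1+)=-\infty$.

**Proposition 1.** *(a) Every long-memory state has the form $(s,c(s))$, where $s$ satisfies Eq. (6).*

*(b) Let $0<s_1<s_2<1$ be continuity points of $p$ at which $p-\tau$ has strictly opposite signs. For all sufficiently small $r$, there is a steady state with loyalty in $(s_1,s_2)$.*

*Proof.* Introduce an auxiliary shift $t\in[-T,T]$. Choose $T=O(\varepsilon)$ so that $|p-p^*(c)|<T$ whenever $|p-1/2|\le\varepsilon$ and $c\in B$. With all functions evaluated at $c$, put

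$$\tilde\phi_i=\phi_r(p(i))+\big[y_r(p(i)+t)-y_r(p(i))\big](\phi^+-\phi^-)(p(i)),\qquad Y=\int y_r(p(i)+t)\,di.$$

For $t=0$, the solutions of $c=\mathcal C[\tilde\phi]$ are the steady states, and $Y$ is their loyalty. By Lemma 2 and compactness,

$$\tilde\phi_i=\phi^-+y_r(p(i)+t)\,(\phi^+-\phi^-)+o(1)$$

uniformly as $r\to0$. In particular $0<\tilde\phi_i<1$ for small $r$.

Suppose $c_n=\mathcal C[\tilde\phi]$ along a sequence $r_n\to0$, and $(c_n,t_n,Y_n)\to(c,t,s)$. By Lemmas 2 and 3, $y_{r_n}(p(i)+t_n,c_n)$ tends to one if $p(i)>p^*(c)-t$ and to zero if $p(i)<p^*(c)-t$. The remaining traders all have the same preference, so only their total loyal mass enters Eq. (2). Hence $c=\mathcal C[\phi^{s,c}]$, and

$$c=c(s),\qquad p(s+)\le\tau(s)-t\le p(s-).\tag{7}$$

Taking $t_n=0$ proves (a).

For (b), suppose first that $p-\tau$ is positive at $s_1$ and negative at $s_2$. On $B\times[-T,T]\times[s_1,s_2]$ consider the map

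$$(c,t,s)\mapsto\big(\mathcal C[\tilde\phi],\ t+s-Y,\ s-t\big),$$

with the last two entries truncated to their intervals. Brouwer's theorem gives a fixed point.

As $r\to0$, $Y$ tends uniformly to one at $t=T$ and to zero at $t=-T$. For small $r$ the fixed point therefore has $|t|<T$, and so $Y=s$. By Eq. (7), for small $r$ a fixed point with $s=s_1$ would have $t<0$, and one with $s=s_2$ would have $t>0$. Neither is fixed under the third entry. Thus $s_1<s<s_2$ and $t=0$, which gives a steady state. For the opposite signs, replace $s-t$ by $s+t$. ∎

We call a solution $s\in(0,1)$ of Eq. (6) *sorted* if both inequalities are strict. Every group is then loyal to one market as a whole. If $s$ lies inside a group, that group is strongly fragmented, and the state is *partially fragmented* in the terminology of Ref. [1].

### B. Number of steady states

**Lemma 4.** *In a population that is not homogeneous, $\tau'$ has at most one zero on any interval where $p$ is constant.*

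*Proof.* Let $p_0$ be the constant value and put $A=\int|p-p_0|\in(0,2\varepsilon]$. On the interval,

$$c_1=p_0+\frac{n_1}{X},\qquad c_2=p_0+\frac{n_2}{1-X},$$

where $n_1=\int(p-p_0)\phi^{s,c}$ and $n_2=\int(p-p_0)(1-\phi^{s,c})$.

At fixed $c$, the $n_m$ do not depend on $s$. They and their first two derivatives in $c$ are $O(A)$. Traders with $p>p_0$ have $2\phi-1\ge\omega/2$, and those with $p<p_0$ have $2\phi-1\le-\omega/2$. Therefore

$$n_1-n_2\ge\omega A/2.\tag{8}$$

The share $X(s,c)$ has bounded derivatives and is affine in $s$, with slope $\omega+O(\varepsilon)$. Implicit differentiation gives $c',c''=O(A)$. Along $c(s)$ we then have $n_m',n_m''=O(A^2)$, $X'=\omega+O(\varepsilon)$ and $X''=O(A)$. With Eq. (5),

$$\tau'=\kappa\omega\Big[\frac{n_2}{(1-X)^2}-\frac{n_1}{X^2}\Big]+O(\varepsilon A),\qquad \tau''=2\kappa\omega^2\Big[\frac{n_1}{X^3}+\frac{n_2}{(1-X)^3}\Big]+O(\varepsilon A).$$

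At a zero of $\tau'$, the first formula and Eq. (8) force $n_1$ and $n_2$ to have the same sign and moduli at least $A/C$. So $\tau''$ is nonzero there and has the sign of $n_1$. Since $n_1$ varies by only $O(A^2)$ on the interval, this sign is the same at every zero of $\tau'$. Two consecutive simple zeros would have opposite signs of $\tau''$, so there is at most one. ∎

**Theorem 1.** *Let $\beta>\beta_c$. There is an $\varepsilon_0>0$, independent of $K$, such that every population of $K\ge2$ groups with spread at most $\varepsilon_0$ has at most $2K+1$ long-memory states.*

*Proof.* Complete the graph of $p-\tau$ by vertical segments at its jumps, including those at $s=0$ and $s=1$. The result is a curve from $+\infty$ to $-\infty$ whose zeros are the solutions of Eq. (6). All vertical segments go down, and by Lemma 4 the curve rises on at most one interval within each group.

The curve thus consists of at most $K$ strictly rising arcs and at most $K+1$ strictly falling arcs. Each contains at most one zero. Proposition 1(a) completes the proof. ∎

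### C. Populations with prescribed steady states

Define

$$I=\Big[\frac{\gamma}{1+\gamma},\frac1{1+\gamma}\Big]=\Big\{s:|1-2s|\le\frac1{2\kappa-1}\Big\}.$$

As $\beta\downarrow\beta_c$, $\gamma$ tends to $e_-/e_+$. For the default markets $I$ then tends to about $[0.452,0.548]$. A *gap* of a compact set is a bounded component of its complement in $\mathbb R$.

**Theorem 2.** *Let $\beta>\beta_c$ and let $\varepsilon$ be sufficiently small. For every nonempty compact nowhere dense set $Z\subset I$, there is a population with mean preference $1/2$ and spread $O(\varepsilon)$ that has the following properties.*

1. *Its long-memory states with $\min Z\le s\le\max Z$ are exactly one at each point of $Z$ and one in each gap of $Z$. Those at isolated points of $Z$ are sorted.*
2. *Outside this range it has exactly four long-memory states if $\omega^2+\gamma^2>1$, and none if $\omega^2+\gamma^2<1$.*
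3. *Each of these states is approached by steady states that exist for all sufficiently small $r$.*
4. *If $Z$ is finite, the population has $|Z|+1$ groups.*

*Proof.* **Expansion of $\tau$.** Put

$$X_0(s)=\tfrac12+\omega(s-\tfrac12),\qquad L=[X_0(1-X_0)]^\kappa,\qquad k=\frac{L'}{L}=\kappa\omega\Big(\frac1{X_0}-\frac1{1-X_0}\Big).$$

Let $p=1/2+\varepsilon z$ with $|z|\le C$ and $\int z=0$, and write $\Lambda(s)=\int_0^sz$. The definitions of $c(s)$ and $\tau(s)$ make sense even if $z$ is not monotone. By the Lipschitz norm we mean the supremum norm plus the Lipschitz constant.

We have $\phi^\pm=(1\pm\omega)/2+O(\varepsilon)$, and $c(s)$ has Lipschitz constant $O(\varepsilon)$. Hence the functions

$$\int\phi^{s,c(s)}-X_0(s)\qquad\text{and}\qquad\int z\,\phi^{s,c(s)}-\omega\Lambda(s)$$

are $O(\varepsilon)$ in Lipschitz norm. Equations (2) and (5) now give

$$\tau=\tfrac12+\varepsilon\big(k\Lambda+\mathcal E[z]\big),\qquad\|\mathcal E[z]\|_{\rm Lip}=O(\varepsilon).\tag{9}$$

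The remainder $\mathcal E[z]$ is continuous in $z$ for the supremum norm, because $c(s)$ is the fixed point of a uniform contraction.

To leading order, $p=\tau$ reads $\Lambda'=k\Lambda$, which is solved by $\Lambda=L$. We will take $\Lambda$ to be a polygon inscribed in a slightly corrected graph of $L$.

**Two inequalities.** Put $y=1-2s$. Then $L''$ has the sign of $(2\kappa-1)\omega^2y^2-1$, which is negative on $I$. Direct substitution also gives

$$1-sk(s)=\frac{Q(y)}{1-\omega^2y^2},\qquad Q(y)=1-\omega^2+\omega^2(1-y)\big(1-(2\kappa-1)y\big).\tag{10}$$

On $I$ we have $Q\ge1-\omega^2>0$. Together with $L(1-s)=L(s)$, this shows that on $I$

$$L''<0,\qquad-\frac{L(s)}{1-s}<L'(s)<\frac{L(s)}{s}.\tag{11}$$

**The population.** For a continuous function $v$ on $I$ with $|v|\le1$, put $H(s)=L(s)+\int_{1/2}^sv$. Write $s_-=\min Z$ and $s_+=\max Z$, and define

$$z_v=\begin{cases}H(s_-)/s_-&\text{on }[0,s_-),\\ H'&\text{on }Z,\\ \big(H(b)-H(a)\big)/(b-a)&\text{on each gap }(a,b),\\ -H(s_+)/(1-s_+)&\text{on }(s_+,1].\end{cases}$$

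Then $|z_v|\le C$, $\int z_v=0$, and $\Lambda=H$ on $Z$. The function $z_v$ depends continuously on $v$. We choose $v$ to solve

$$v(s)-k(s)\int_{1/2}^sv=\mathcal E[z_v](s),\qquad s\in I.\tag{12}$$

The Volterra operator on the left has a bounded inverse in both the supremum and the Lipschitz norm. Applying this inverse to the right side maps the unit ball of $C(I)$ continuously into its compact convex subset $\{\|v\|_{\rm Lip}\le C\varepsilon\}$. Schauder's theorem gives a solution in this subset.

For small $\varepsilon$, Eq. (11) then implies that $H'$ is strictly decreasing and that $-H/(1-s)<H'<H/s$ on $I$. Hence $z_v$ is nonincreasing, and $p=1/2+\varepsilon z_v$ is an admissible population. Property 4 follows. Equations (9) and (12) give the exact identity

$$\tau(s)=\tfrac12+\varepsilon H'(s)=p(s)\qquad\text{for }s\in Z.$$

**The inner states.** By this identity, every point of $Z$ solves Eq. (6). On a gap $(a,b)$ we have $H'(b)<z_v<H'(a)$. So $p-\tau$ is negative near $a$ and positive near $b$, and by Lemma 4 it has exactly one zero in the gap.

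At an isolated point of $Z$, the function $p-\tau$ jumps from a positive to a negative value, so the solution is sorted. Every neighbourhood of any other point of $Z$ contains a whole gap, because $Z$ is nowhere dense. In all cases $p-\tau$ takes both signs at continuity points arbitrarily close to the solution. Proposition 1 gives properties 1 and 3 for these states.

**The outer states.** On $[0,s_-)$ we have $\Lambda(s)=z_0s$, where $z_0=H(s_-)/s_-\ge1/C$. By Eqs. (9) and (10),

$$\frac{p-\tau}{\varepsilon}=z_0\,\frac{Q(y)}{1-\omega^2y^2}+O(\varepsilon).$$

This is positive at both ends of the interval. In particular $s=0$ is not a solution. The minimum of $Q$ is at $y=\kappa/(2\kappa-1)$, which corresponds to a point strictly between $0$ and $\min I$. Its value is

$$1-\frac{\kappa^2\omega^2}{2\kappa-1}=1-\frac{\omega^2}{1-\gamma^2}.$$

If $\omega^2+\gamma^2<1$, there is no zero. If $\omega^2+\gamma^2>1$, there are two sign changes, and by Lemma 4 there are no other zeros. The interval $(s_+,1]$ is treated in the same way, using $k(1-s)=-k(s)$. Proposition 1 completes the proof. ∎

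**Corollary 1.** *Suppose $\omega^2+\gamma^2>1$, as holds for all sufficiently large $\beta$. For every $K\ge2$, there are populations of $K$ groups with arbitrarily small spread and exactly $2K+1$ long-memory states. They have at least $2K+1$ steady states for all sufficiently small $r$.*

*Proof.* Take $|Z|=K-1$. The count is $(K-1)+(K-2)+4$. ∎

The choice $Z=\{1/2\}$ gives two equal groups with preferences symmetric about $1/2$, which is the setting of Ref. [1]. For small spread they have exactly one long-memory state if $\omega^2+\gamma^2<1$ and exactly five if $\omega^2+\gamma^2>1$. In the second case one state is sorted and four are partially fragmented. This is the pattern found numerically in Ref. [1] for preferences $(0.55,0.45)$ at $\beta=1/0.27$. At the other extreme, a Cantor set $Z$ gives one population with uncountably many long-memory states.

### D. Average population returns

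The number of trades per trader is $q\int[(1-p)\phi+p(1-\phi)]$, and each trade yields a mean total score $e_++e_-$. For the populations of Theorem 2, the average return in the state with loyalty $s$ is therefore

$$u\Big[1-4\int(p-\tfrac12)\phi\Big]=u\big[1-4\varepsilon\omega\Lambda(s)+O(\varepsilon^2)\big].$$

Random market choice gives $u$. On $Z$ we have $\Lambda=L+O(\varepsilon)$, so all the prescribed states do worse than random choice. To leading order the loss is largest when the markets have equal shares.

## V. Dynamics

The response of a trader to $c$ cannot be bounded uniformly in $r$ near the line $G=0$, where $\phi_r$ develops a jump. Away from this line it can, even though a second, exponentially long-lived peak is still present.

**Lemma 5.** *Let $\mathcal P$ be a compact set of preferences and $B'$ a closed box, both near the symmetric point, with $G\neq0$ on $\mathcal P\times B'$. For all sufficiently small $r$,*

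$$|\phi_r(p,c)-\phi_r(p,c')|\le C_0|c-c'|\qquad(p\in\mathcal P,\ c,c'\in B').$$

*The threshold for $r$ depends on $\mathcal P$ and $B'$, but $C_0$ does not.*

The proof is in Appendix B. We combine this bound with a small-gain argument of the kind used for monotone control systems [13].

Let $d_K$ be the Kolmogorov distance between laws, and put $d(\rho,\rho')=\int d_K(\rho_i,\rho_i')\,di$. Resetting the attractions of a fraction $\delta$ of the traders arbitrarily moves a state by at most $\delta$.

For any increasing function with values in $[0,1]$, the averages under two laws differ by at most their distance $d_K$. This applies to $\sigma_\beta$. It also shows that a monotone kernel cannot increase $d_K$.

**Theorem 3.** *Let $\beta>\beta_c$, and let $(s^*,c^*)$ be a sorted state of a population with sufficiently small spread. There is a $\delta_0>0$ such that, for all sufficiently small $r$, exactly one steady state has $|c-c^*|\le2\delta_0$. It tends to $(s^*,c^*)$ as $r\to0$. It is asymptotically stable in the distance $d$ and attracts every state within distance $\delta_0$.*

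*Proof.* Choose $\delta_0\le\varepsilon$ so that $p(s^*+)<p^*(c)<p(s^*-)$ on the box $B'=\{|c-c^*|\le2\delta_0\}$. Lemma 5 then applies to all traders $i\ne s^*$.

By Eq. (3), the map $c\mapsto\mathcal C[\phi_r(p(\cdot),c)]$ has Lipschitz constant $O(\varepsilon)$ on $B'$. By Lemma 2, its value at $c^*$ tends to $c^*$. It therefore has a unique fixed point $c_r$ in $B'$ for small $r$, and $c_r\to c^*$. By Lemma 2 again, the loyalty tends to $s^*$.

Write $\nu_i$ and $\bar\phi_i$ for the laws and choice probabilities in this steady state. For $\delta\le\delta_0$, let $P_i^\pm$ be the kernels at $c_r\mp(\delta,\delta)$, with stationary laws $\nu_i^\pm$. By Lemma 1, $\nu_i^-\preceq\nu_i\preceq\nu_i^+$ in the stochastic order.

Suppose $d(\rho(0),\nu)\le\delta$, and $|c(j)-c_r|\le\delta$ in all rounds $j<n$. Applying the kernels of these rounds to $\nu_i$ gives a law between $\nu_i^-$ and $\nu_i^+$. The true state $\rho(n)$ is within distance $\delta$ of these laws. Lemma 5 and Eq. (3) give

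$$\int|\phi_i(n)-\bar\phi_i|\,di\le(1+C_0)\delta,\qquad|c(n)-c_r|\le C\varepsilon\delta\le\delta/2.$$

By induction these bounds hold for all $n$. The laws $\nu_i^\pm$ tend weakly to the atomless law $\nu_i$ as $\delta\to0$, and hence also in $d_K$. This proves stability.

For attraction, let $\delta'=\limsup_n|c(n)-c_r|\le\delta_0/2$, and take any $\delta\in(\delta',\delta_0]$. From some round on, the kernels lie between $P_i^-$ and $P_i^+$. So $\rho_i(n)$ lies between two sequences of laws that converge to $\nu_i^-$ and $\nu_i^+$. Lemma 5 and Eq. (3) give $\delta'\le\delta/2$, and letting $\delta\downarrow\delta'$ gives $\delta'=0$. The comparison then holds for every small $\delta>0$, so $d(\rho(n),\nu)\to0$. ∎

By Theorem 2, $K$ groups can thus have $K-1$ asymptotically stable steady states, with limiting loyalties prescribed freely in $I$. In each of them both markets retain loyal traders, and market 1 has limiting share $1/2+\omega(s-1/2)+O(\varepsilon)$. If $Z$ has infinitely many isolated points, we obtain one fixed population whose number of asymptotically stable steady states tends to infinity as $r\to0$.

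We finally return to $N$ traders, with fluctuating prices and random matching. Passing from an attractor to an exponential lifetime is a standard strategy in population games [14]. The estimate needed for this model is the following, proved in Appendix C.

**Lemma 6.** *Consider $N$ traders in finitely many groups, whose relative sizes converge to positive limits. Let $\rho_j(n)$ be the empirical law of group $j$, and define $c(n)$ from these laws by Eq. (2). For every $\zeta>0$ there is an $a>0$ such that, for large $N$, the following hold with conditional probability at least $1-e^{-aN}$:*

- *the mean score in round $n$ is at most $C$;*
- *$d_K\big(\rho_j(n+1),\,\rho_j(n)P_{p_j,c(n)}\big)\le\zeta$ for all $j$.*

*The bound is uniform over states whose market shares are bounded away from zero.*

**Theorem 4.** *Fix a steady state from Theorem 3 in a population with finitely many groups. Take $N$ traders, with relative group sizes converging to those of this population, and draw their attractions independently from the steady state. For every $\delta_1>0$ there is an $a>0$ such that the following holds for large $N$. With probability at least $1-e^{-aN}$, each group's mean probability of choosing market 1 stays within $\delta_1$ of its steady value for $e^{aN}$ rounds.*

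*Proof.* We may assume $\delta_1$ is less than half of each steady market share. Take $\delta\le\delta_0$ with $(C_0+2)\delta\le\delta_1$, and use the kernels $P_j^\pm$ above.

The stationary laws have Gaussian tails (Appendix B). So, except with exponentially small probability, $d_K(\rho_j(0),\nu_j)\le\delta$ for all $j$ and the initial mean of $|\Delta|$ is at most $C$. By Eq. (1), the latter bound persists while the conclusions of Lemma 6 hold. This bounds the first moment of every group.

By Lemma 1, choose $n_0$ so that $n_0$ steps of $P_j^\pm$ bring any law obeying this moment bound within $\delta$ of $\nu_j^\pm$. Put $\zeta=\delta/n_0$.

Suppose that in all rounds before $n$ we have $|c-c_r|\le\delta$ and the conclusions of Lemma 6. For $n\ge n_0$, compare the last $n_0$ rounds with the kernels $P_j^\pm$. For $n<n_0$, compare with the evolution started from $\nu_j$. The one-step errors add up to at most $n_0\zeta=\delta$. In both cases Lemma 5 gives

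$$|\phi_j(n)-\bar\phi_j|\le(C_0+2)\delta.$$

Equation (3) then gives $|c(n)-c_r|\le C\varepsilon\delta+o(1)\le\delta$, where $o(1)$ accounts for the group sizes. So the bounds continue until the conclusions of Lemma 6 first fail. A union bound over $e^{aN/2}$ rounds proves the theorem, after decreasing $a$. ∎

## VI. Discussion & Conclusions

For two symmetrically biased markets above the fragmentation threshold, and traders with preferences close to 1/2, the diversity of the population controls the number of long-memory states. With $K$ groups there are at most $2K+1$, and this is attained whenever $\omega^2+\gamma^2>1$. No bound in terms of the markets, the intensity of choice and a nonzero spread of preferences is possible, even if only stable steady states are counted.

The multiplicity comes from the composition of the markets. A trader of intermediate preference buys less often than the average visitor of market 1, and more often than the average visitor of market 2. Such a trader improves the balance of whichever market they join and worsens that of the market they leave. A group of such traders can therefore sustain its own loyalty to either market.

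This coexistence differs from the strongly fragmented state of decisive traders, whose lifetime grew roughly linearly with $N$ in the simulations of Ref. [1]. In a sorted state no group is indifferent, and the lifetime is at least exponential in $N$.

Three questions remain open. Theorem 1 counts limits as $r\to0$, and does not exclude that several steady states share a limit that is not sorted. We have not determined the stability of the partially fragmented states. We also do not know whether the bound $2K+1$ holds for a large spread of preferences, where traders need not sort by a single threshold.

## Appendix A: Details of the long-memory limit

***Proof of Lemma 2.*** Since $f'$ has the sign of $-M$, the global minimisers of $f$ belong to $\{\Delta^-,\Delta^+\}$. Let $x_*$ be one of them, and let $f(x_0)>f(x_*)$. It suffices to show that some neighbourhood of $x_0$ has exponentially small mass. We take $x_0<x_*$; the other case is the mirror image.

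Choose $R>0$ with $-R<\min(x_0,\Delta^-)$, and a small $\delta>0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-R,x_*-\delta]$ and supported in $[-R-1,x_*]$. Define $\tilde f$ by $\tilde f'=\chi\cdot(\lambda+\delta)$ and $\tilde f(x_0)=0$. For small $\delta$,

$$\sup_{x\ge x_*-\delta}\tilde f(x)=f(x_*)-f(x_0)+o(1)<0.\tag{A1}$$

Since $\lambda<0$ to the left of $-R$, we have $\tilde f'>\lambda$ on $(-\infty,x_*-\delta]$. Hence $h(x,\tilde f'(x))>0$ there.

Put $g(x)=\int_0^xe^{\tilde f/r}$. Dropping the index $n$, we have $Pg-g=re^{\tilde f/r}h_r$, where

$$h_r(x)=\mathbb E\int_0^\eta\exp\frac{\tilde f(x+rv)-\tilde f(x)}{r}\,dv.$$

The first two derivatives of $\tilde f$ are bounded and $\xi$ has Gaussian tails. So $h_r(x)\to h(x,\tilde f'(x))$ uniformly on compact sets.

For large $|x|$ and $r\le1/2$, the function $\tilde f$ is constant between $x$ and $(1-r)x$. Then

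$$|h_r(x)+x|\le\mathbb E\big[|\xi|e^{\|\tilde f'\|_\infty|\xi|}\big],$$

and the right side is bounded uniformly in $x$ and $n$. There are therefore constants $b_1,b_2>0$ such that, for large $n$, we have $h_r\ge b_1$ on $(-\infty,x_*-\delta]$ and $h_r\ge-b_2(1+|x|)$ elsewhere.

The function $g$ grows linearly, so $\int(Pg-g)\,d\nu_r=0$. It follows that

$$b_1\int_{x\le x_*-\delta}e^{\tilde f/r}\,d\nu_r\le b_2\int_{x>x_*-\delta}(1+|x|)\,e^{\tilde f/r}\,d\nu_r.$$

By Eq. (A1) and the moment bound in Lemma 1, the right side is exponentially small. Since $\tilde f$ is continuous and vanishes at $x_0$, so is the mass of a small neighbourhood of $x_0$. The statements about weak limits follow by tightness. ∎

***Large intensity of choice in Lemma 3.*** Work at the symmetric point. On $[-u\omega,u\omega]$, the root $\lambda$ is positive only for $\Delta<0$. There

$$1=\mathbb Ee^{\lambda\eta}\ge\sigma_\beta(-u)\,\frac q2\int e^{\lambda v}F_-(dv)\ge\frac18e^{-\beta u+\lambda^2/2}.$$

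So $\lambda\le\sqrt{2\beta u+2\ln8}$ on the whole interval.

Put $\ell=\ell_+-\ell_-$. We have $F_\pm((v,\infty))=\Phi(\ell_\pm-v)/\Phi(\ell_\pm)$. Splitting the integral for $\psi_+$ at $v=\ell$ gives

$$\psi_+(\lambda)\le\Big[\frac1{\Phi(\ell_--\ell)}+e^{\lambda\ell}\Big]\psi_-(\lambda).$$

Thus $\gamma\ge e^{-b\sqrt\beta}$ for large $\beta$, with $b$ independent of $\beta$. On the other hand $1-\omega^2\le4e^{-\beta u\omega}$, and $\omega\to1$. Hence $\gamma^2>1-\omega^2$ for large $\beta$. ∎

## Appendix B: Response of a single trader

We prove Lemma 5 by bounding the response in terms of the stationary fluctuations. Fix $(p,c)\in\mathcal P\times B'$. Write $P$, $\nu$ and $\phi$ for the kernel, its stationary law and $\phi_r(p,c)$. Let $\Delta^*$ be the global minimiser of $f$, and let $(\Delta_n)$ be the stationary chain.

***Fluctuations.*** The stationary $|\Delta|$ is stochastically dominated by $\sum_{j\ge0}r(1-r)^j(S_1^{(j)}+S_2^{(j)})$. The terms are independent and sub-Gaussian. The weights sum to one and their squares sum to at most $r$. Hence

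$$\nu(|\Delta|>x)\le e^{-x^2/(Cr)}\qquad(x\ge C).$$

Combine this with Lemma 2. For any fixed $b$, the integral of $e^{b\Delta^2}$ outside a fixed neighbourhood of $\Delta^*$ is $o(r)$. By compactness this is uniform on $\mathcal P\times B'$.

Stationarity of $(\Delta-\Delta^*)^2$ gives $-2\,\mathbb E[(\Delta-\Delta^*)M(\Delta)]=r\,\mathbb E\eta^2$. Near $\Delta^*$ we have $-(\Delta-\Delta^*)M(\Delta)\ge(\Delta-\Delta^*)^2/C$. For small $r$ it follows that

$$\mathbb E\big[(\Delta-\Delta^*)^2e^{b\Delta^2}\big]\le C_b\,r,\tag{B1}$$

with $C_b$ independent of $\mathcal P$ and $B'$.

***Response.*** We use the standard perturbation formula based on the Poisson equation [15]. By Lemma 1, the function $g=\sum_{n\ge0}(P^n\sigma_\beta-\phi)$ is continuous, increasing and of at most linear growth. It satisfies $g-Pg=\sigma_\beta-\phi$. With primes denoting quantities at $c'$,

$$\phi'-\phi=\int(P'-P)g\,d\nu'.$$

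By Eq. (4), changing $c$ only moves weight $O(|c-c'|)$ between $F_+$ and the zero score. Both have weights bounded below. Writing $\mathbb E_x$ for the chain started at $x$, we obtain

$$|(P'-P)g(x)|\le C|c-c'|\,\mathbb E_x|g(\Delta_1)-g(x)|.$$

Let $c'\to c$, using the weak continuity and the second moment bound in Lemma 1. This gives

$$\limsup_{c'\to c}\frac{|\phi'-\phi|}{|c'-c|}\le C\,\mathbb E|g(\Delta_1)-g(\Delta_0)|=C\int J(v)\,dg(v),\tag{B2}$$

where $J(v)$ is the probability that $v$ lies between $\Delta_0$ and $\Delta_1$. Since $B'$ is convex, it remains to bound the last integral by a constant.

***Crossings.*** Put $\Gamma(x)=\mathbb E[\mathbf 1_{\Delta_0>x}(\sigma_\beta(\Delta_0)-\phi)]$. The Poisson equation and stationarity give

$$\begin{aligned}\Gamma(x)&=\mathbb E\big[\mathbf 1_{\Delta_0>x}\big(g(\Delta_0)-g(\Delta_1)\big)\big]\\&=\mathbb E\big[(\mathbf 1_{\Delta_1>x}-\mathbf 1_{\Delta_0>x})\big(g(\Delta_1)-g(x)\big)\big]\\&=\int\Pr\big(\Delta_0,x,v,\Delta_1\text{ is a monotone sequence}\big)\,dg(v).\end{aligned}\tag{B3}$$

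Let $J_1(v)$ be the probability that $v$ lies between $\Delta_0$ and $\Delta_1$ and that $|\Delta_0-v|>r$. Then $J(v)\le J_1(v)+\nu([v-r,v+r])$.

From a state $x$, the step $\eta$ has a density component of at least $e^{-C(1+x^2)}$ on $[-7,7]$. Starting in $[v-r,v+r]$, a step $\eta\in(3,4)$ followed by a step $\eta\in(-7,-6)$ produces a crossing counted by $J_1$. By stationarity, $J_1(v)\ge e^{-C(1+v^2)}\nu([v-r,v+r])$. Hence

$$J(v)\le e^{C(1+v^2)}J_1(v).$$

Choose $w(x)=e^{C'(1+x^2)}$ so that $w(x)\ge e^{C(1+v^2)}$ whenever $|x-v|\le1$. On the event defining $J_1(v)$, the ordering in Eq. (B3) holds for all $x$ in an interval of length $r$ adjacent to $v$. Therefore

$$r\int J\,dg\le\int w(x)\Gamma(x)\,dx=\mathbb E\Big[\big(\sigma_\beta(\Delta)-\phi\big)\int_{\Delta^*}^{\Delta}w\Big]\le Cr.$$

The last step uses the Cauchy–Schwarz inequality, the Lipschitz bound on $\sigma_\beta$ and Eq. (B1). With Eq. (B2), this proves Lemma 5. ∎

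## Appendix C: One trading round at finite $N$

We prove Lemma 6. Given the current state, the traders' market choices, order types and order prices are independent. Implement random matching by giving each order an independent uniform mark in $[0,1]$. On the majority side, execute the valid orders with the smallest marks.

Fix a small $\zeta'>0$. In this appendix, constants multiplying $\zeta'$ may also depend on the lower bound for the market shares. By Hoeffding's inequality and Gaussian concentration, the following hold except with probability exponentially small in $N$:

- The numbers of bids and asks at each market are within $\zeta'N$ of their means.
- Both prices are within $\zeta'$ of their infinite-population values.
- The numbers of valid orders are within $C\zeta'N$ of their infinite-population values. To see this, bound them by the counts at the deterministic prices shifted by $\pm\zeta'$.
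- For each market and order type, the largest executed mark is within $C\zeta'$ of the infinite-population probability $T$ that a valid order is executed.

Let $x$ be a trader's margin, $b-\pi_m$ or $\pi_m-a$, evaluated at the infinite-population price. On the event above, the true score lies between the two variables

$$S^\pm=\max(x\pm\zeta',0)\,\mathbf 1\{\text{mark}\le T\pm C\zeta'\}.$$

These are independent across traders. Their laws are within $C\zeta'$ of Eq. (4) in total variation.

The updated attractions of group $j$ thus lie between two families of independent variables, each with average law within $C\zeta'$ of $\rho_j(n)P_{p_j,c(n)}$. Apply Hoeffding's inequality to the open and closed half-lines ending at $O(1/\zeta')$ quantiles of each average law. This shows that the empirical law of each family is within $C\zeta'$ of its average in $d_K$, except with exponentially small probability. Taking $\zeta'$ small in terms of $\zeta$ gives the bound on $d_K$.

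Finally, the variables $S^+$ are independent and uniformly sub-Gaussian. Their mean is therefore at most $C$, again except with exponentially small probability. ∎
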